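# A short convergence proof for the Golub–Liao continuous methods for eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Golub and Liao compute extreme and interior eigenvalues of a real symmetric matrix by following a projected gradient flow for a strictly concave quadratic form on the unit ball. Their main theorem says that every trajectory starting in the ball converges, and it identifies the eigenvalue reached from a nonzero starting point. We prove this theorem by showing that the trajectory stays in the ball while one of its coordinates increases to 1. The proof uses one scalar inequality, and needs no invariance principle, limit points or solution formula. The same inequality gives an explicit exponential error bound for nonzero starting points in the ball, and convergence from starting points outside it.

*AMS classification:* 65F15; 34D05

*Keywords:* Continuous method; Symmetric eigenvalue problem; Projected gradient flow

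## 1. Introduction

Throughout, $A$ is a real symmetric $n\times n$ matrix with orthonormal eigenvectors $u_1,\dots,u_n$, numbered so that
$$Au_i=\lambda_iu_i,\qquad \lambda_1\le\cdots\le\lambda_n .$$
We write $\|\cdot\|$ for the Euclidean norm, $\Omega$ for the closed unit ball, and $P_\Omega$ for the projection onto $\Omega$. Fix a constant $c>\lambda_n$. The continuous method of Golub and Liao [3], who take $c\ge\lambda_n+1$, has two parts.

*Merit function:*
$$f(x)=x^{\mathrm T}Ax-c\,x^{\mathrm T}x. \tag{1.1}$$

*Dynamical system:*
$$x'(t)=P_\Omega\bigl(x-\nabla f(x)\bigr)-x,\qquad x(0)=x_0. \tag{1.2}$$

The system is autonomous, so nothing is lost by starting at time $0$. The main theorem of [3], Theorem 3.5 there, states that $x(t)$ converges to a point of $\Omega$ for every $x_0\in\Omega$, and that if $x_0\neq0$, then
$$\lim_{t\to\infty}x(t)^{\mathrm T}Ax(t)=\lambda_k,\qquad k=\min\{i\mid x_0^{\mathrm T}u_i\ne0\}. \tag{1.3}$$
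Multiple eigenvalues are allowed.

The proof in [3] classifies the equilibria, derives a descent inequality for $f$, and applies LaSalle's invariance principle to show that all limit points are unit eigenvectors. It then shows that the projection is eventually active and that the leading coordinates are monotone from then on. A subsequence argument removes the other coordinates. Gao, Golub and Liao [2] extended the method to generalized eigenvalue problems. Zhang and Liao [8] studied its stability and proved convergence results for a generalized model, inside and outside the ball. (Our account of [2,8] rests on their abstracts.) For existence and invariance results on such projected systems, see also [7].

Two ideas from the study of related methods are relevant. First, the Oja or Rayleigh quotient flow on the sphere can be solved by normalizing a matrix exponential [4,6]. Applied to (1.2), this idea requires an implicitly defined change of time. It yields the limiting direction of $x(t)$, and leaves the length to a second argument. Second, Balsubramani, Dasgupta and Freund [1, Theorem 2.1] use the spectral gap to bound the expected progress of the angle to the target eigenvector in the Krasulina and Oja iterations. We also mention that Kim [5, Theorem 2] obtains the same limiting direction as below for a different, discrete gradient method, using descent and subsequences.

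Our starting point is the monotonicity of the leading coordinate, which is due to Golub and Liao [3, (3.26)–(3.27)]. We keep a spectral gap term that their estimate discards, in the spirit of [1], and we do not normalize $x(t)$. The coordinate is then forced to tend to 1, which in the unit ball determines direction and length at once. We first rewrite the system (Section 2), then prove convergence for the extreme and interior problems (Section 3), and close with a comparison of the arguments (Section 4). No result of the papers above is used.

## 2. An equivalent dynamical system

Put $B=I+2(cI-A)$. Then
$$Bu_i=\beta_iu_i,\qquad \beta_i=1+2(c-\lambda_i),\qquad \beta_1\ge\cdots\ge\beta_n>1 .$$
Since $x-\nabla f(x)=Bx$ and $P_\Omega(y)=y/\max\{1,\|y\|\}$, system (1.2) reads
$$x'=\frac{Bx}{m}-x,\qquad m=\max\{1,\|Bx\|\}. \tag{2.1}$$

We use the Picard–Lindelöf theorem in the following form: a globally Lipschitz vector field on a Euclidean space has exactly one solution on $[0,\infty)$ from each starting point. It applies to (2.1) because $P_\Omega$ is $1$-Lipschitz.

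## 3. Convergence of the continuous methods

### 3.1. Extreme eigenvalue problem

For $x_0\ne0$, define $k$ as in (1.3), and let $p\neq 0$ be the orthogonal projection of $x_0$ onto the eigenspace of $\lambda_k$. Then $v=p/\|p\|$ is a unit eigenvector of $A$ for $\lambda_k$.

**Theorem 3.1.** *Let $c>\lambda_n$ and $x_0\in\Omega$. Then the solution $x(t)$ of (1.2) converges to a point of $\Omega$. If $x_0\ne0$, the limit is $v$, and hence $x(t)^{\mathrm T}Ax(t)\to\lambda_k$.*

**Proof.** If $x_0=0$, then $x(t)\equiv0$, so assume $x_0\ne0$. Let $W=\operatorname{span}\{u_i\mid\lambda_i>\lambda_k\}$ and $\beta=\beta_k$. Let $\gamma$ be the largest eigenvalue of $B$ on $W$, with $\gamma=1$ if $W=\{0\}$. Thus $1\le\gamma<\beta$.

The subspace $\mathbb Rv\oplus W$ contains $x_0$ and is mapped into itself by the right side of (2.1), so (2.1) can be solved within it. Hence $x(t)=\alpha(t)v+w(t)$ with $w(t)\in W$ and
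$$\alpha'=\Bigl(\frac{\beta}{m}-1\Bigr)\alpha . \tag{3.1}$$
As $\alpha(0)=\|p\|>0$, this linear equation keeps $\alpha$ positive.

The derivative of $e^tx$ is $e^tBx/m$, whose norm is at most $e^t$. Integration gives
$$e^t\|x(t)\|\le\|x_0\|+e^t-1, \tag{3.2}$$
so $\alpha^2+\|w\|^2=\|x\|^2\le1$. It follows that
$$m^2\le\beta^2\alpha^2+\gamma^2(1-\alpha^2), \tag{3.3}$$
because the right side is at least $\gamma^2\ge1$, and also at least $\beta^2\alpha^2+\|Bw\|^2=\|Bx\|^2$.

In particular $m\le\beta$, so by (3.1) $\alpha$ is nondecreasing, with a limit $\ell\le1$. If $\ell<1$, then (3.3) gives $m^2\le\beta^2\ell^2+\gamma^2(1-\ell^2)<\beta^2$ for all $t$. By (3.1), $\alpha$ then grows exponentially, contradicting $\alpha\le1$. Therefore $\alpha\to1$ and $\|w\|^2\le1-\alpha^2\to0$, that is, $x(t)\to v$. □

This proves [3, Theorem 3.5] in full. The next two corollaries go beyond that theorem, and we keep the notation of the proof.

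**Corollary 3.2.** *Let $c>\lambda_n$ and $0\ne x_0\in\Omega$, and put $\delta=1-\gamma^2/\beta^2>0$. Then*
$$\|x(t)-v\|^2\le\bigl(\|p\|^{-2}-1\bigr)e^{-\delta t}\qquad\text{for all }t\ge0 .$$

**Proof.** By the arithmetic–geometric mean inequality, $r^2+2/r\ge3$ for $r>0$. Taking $r=m/\beta$ and using (3.3), we get
$$2\Bigl(\frac\beta m-1\Bigr)\ge1-\frac{m^2}{\beta^2}\ge\delta(1-\alpha^2).$$
By (3.1), the function $z=\alpha^{-2}-1$ therefore satisfies
$$z'=-2\Bigl(\frac\beta m-1\Bigr)\alpha^{-2}\le-\delta z,$$
so $z(t)\le z(0)e^{-\delta t}$. Taking $r=1/\alpha$ gives $z\ge2-2\alpha\ge\|x-v\|^2$. □

**Corollary 3.3.** *Let $c>\lambda_n$ and $\|x_0\|>1$. Then $x(t)\to v$.*

**Proof.** The derivations of (3.1) and (3.2) did not use $x_0\in\Omega$. By (3.2),
$$\|x(t)\|\le R(t):=1+(\|x_0\|-1)e^{-t}.$$
Put $\hat\alpha=\alpha/R$ and $\hat m=m/R$. We have $x/R\in\Omega$, and $\hat m\le\max\{1,\|B(x/R)\|\}$ because $R\ge1$. So (3.3) holds for $\hat\alpha$ and $\hat m$. From $R'=1-R$ and (3.1),
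$$\hat\alpha'=\frac1R\Bigl(\frac{\beta}{\hat m}-1\Bigr)\hat\alpha .$$
The factor $1/R$ is at least $1/\|x_0\|$, so the last paragraph of the proof of Theorem 3.1 applies and gives $x/R\to v$. Finally, $R\to1$. □

### 3.2. Interior eigenvalue problem

To look for an eigenvalue in an interval $[a,b]$, Golub and Liao use (1.2) with the merit function
$$f(x)=x^{\mathrm T}Mx-c\,x^{\mathrm T}x,\qquad M=(A-aI)(A-bI). \tag{3.4}$$
Here $Mu_i=\mu_iu_i$, where $\mu_i=(\lambda_i-a)(\lambda_i-b)$.

**Theorem 3.4.** *Let $c>\max_i\mu_i$ and $x_0\in\mathbb R^n$. Then the solution of (1.2), with $f$ as in (3.4), converges to a point of $\Omega$. If $x_0\ne0$, the limit is a unit eigenvector of $M$, and*
$$\lim_{t\to\infty}x(t)^{\mathrm T}Mx(t)=\min\{\mu_i\mid x_0^{\mathrm T}u_i\ne0\}.$$

**Proof.** Renumber the pairs $(\mu_i,u_i)$ so that the $\mu_i$ are nondecreasing, and apply Theorem 3.1 and Corollary 3.3 to the symmetric matrix $M$. □

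With this numbering, the case $x_0\in\Omega$ gives [3, Theorem 3.9].

## 4. Conclusions

The convergence theorem of Golub and Liao follows from the scalar equation (3.1) and the inequality (3.3). The inequality holds from time $0$, whether or not the projection is active, so the two regimes need not be separated. Choosing $v$ from the starting point makes a multiple eigenvalue no harder than a simple one. The bound $\|x\|\le1$ then disposes of all other coordinates together.

The classification of equilibria, the descent of the merit function, LaSalle's principle and the subsequence argument are no longer needed. In particular, the decay of the right side of (1.2) along trajectories, which [3, Theorem 3.4] establishes on the way to convergence, now follows from convergence, since that right side is continuous and vanishes at $v$ and at $0$.
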